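# Higher Order Correlation Coefficients: the Limit Law from an Exact Identity

Claude

*Autonomous unpublished manuscript*

**Summary:** We give a short proof of Blacher's theorem on the asymptotic distribution of empirical higher order correlation coefficients. Integrating three functions under both the true law and the empirical law gives an exact formula for the estimation error. The theorem follows from the central limit theorem, with no differentiation and no asymptotic expansion of the empirical orthogonal functions. We also correct the range of two indices in the printed covariance.

**Key Words:** Correlation coefficients, empirical orthogonal functions, Gram-Schmidt process, asymptotic normality, Hilbertian test.

## 1 Introduction

The linear correlation of two random variables is the scalar product of their orthonormal polynomials of degree one. Other degrees, or other orthonormal systems, give the higher order correlation coefficients studied by Blacher (cf [2], [3]). This paper concerns the main limit theorem for these coefficients, theorem 6.6 of [3].

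**Notations 1.1** *Let $(X,Y)\in\mathbb R^p\times\mathbb R^q$ have law $\mathcal Q$ and marginal laws $\mu,\mu'$. Let $(X_\ell,Y_\ell)$, $\ell\ge1$, be independent copies of it. For a function $f(x,y)$, put*

$$\mathbb E\{f\}=\int f\,d\mathcal Q,\qquad \mathbb E_n\{f\}=\frac1n\sum_{\ell=1}^n f(X_\ell,Y_\ell),\qquad \Delta_n=\mathbb E_n-\mathbb E .$$

*If $f$ depends on the sample, the sample is held fixed in these integrals.*

*Let $\{P_i(x)\}$ and $\{Q_j(y)\}$ be orthonormal in $L^2(\mu)$ and $L^2(\mu')$, with $P_0=Q_0=1$. Put $\rho_{i,j}=\mathbb E\{P_iQ_j\}$.*

Suppose that the two systems come from the Gram-Schmidt process. Running the process with $\mathbb E_n$ in place of $\mathbb E$ gives functions $P_i^n$, $Q_j^n$ and estimators $\hat\rho^n_{i,j}=\mathbb E_n\{P_i^nQ_j^n\}$.

**Notations 1.2** *Put*

$$a_{i,j}=\sum_{s<i}\rho_{s,j}P_s,\qquad b_{i,j}=\sum_{t<j}\rho_{i,t}Q_t .$$

*These are the orthogonal projections in $L^2(\mathcal Q)$ of $Q_j$ on $\mathrm{span}\{P_s:s<i\}$ and of $P_i$ on $\mathrm{span}\{Q_t:t<j\}$. Put also*

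$$C_{i,j}=P_iQ_j-P_i\,a_{i,j}-Q_j\,b_{i,j}-\frac{\rho_{i,j}}2\,(P_i^2+Q_j^2).$$

Blacher's theorem states that, under fourth moment assumptions, the errors $\sqrt n(\hat\rho^n_{i,j}-\rho_{i,j})$, $i\le h$, $j\le k$, are jointly asymptotically normal with covariances $\mathbb E\{C_{i,j}C_{i',j'}\}$.

The definition printed in [3] uses the ranges $s<h$ and $t<k$ for every $(i,j)$. This is a slip: the proof given there uses $s<i$ and $t<j$, as we do, and the statement is false with the printed ranges (cf section 5.2).

The proof in [3] rests on an expansion of every coefficient of $P_i^n$ and $Q_j^n$ up to $o_p(n^{-1/2})$, quoted from [1]. The other standard approach is the delta method (cf [9]). Holzmann and Klar [6] use it for related coefficients of orders one and two. For general orders it can be organized by means of the derivative of the Cholesky factorization (cf [7]). Both approaches linearize the Gram-Schmidt process.

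We show that this linearization is unnecessary. There is an explicit function $C^n_{i,j}$ for which

$$\hat\rho^n_{i,j}-\rho_{i,j}=\Delta_n\{C^n_{i,j}\}$$

holds exactly, and $C^n_{i,j}\to C_{i,j}$ by continuity alone. The complete proof is in section 3. Its only outside tools are the strong law of large numbers, the multivariate central limit theorem and Slutsky's lemma.

The method has classical antecedents. Expanding an orthonormal polynomial of one measure in the system of another, so that the difference of the measures appears, is the device behind Korous's theorem (cf [10], section 7.1). Pairing a perturbed vector with an unperturbed one is also how one gets the eigenvalue identity $(\lambda'-\lambda)\langle u,u'\rangle=\langle u,(A'-A)u'\rangle$ for symmetric matrices. The limit theorem and the form of its covariance are Blacher's. Our contribution is the identity of theorem 3.1, of which we know no earlier statement, and the resulting proof.

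Section 2 covers the other result announced in the summary of [3], the detection of relations $g(X)=g'(Y)$. Sections 4 and 5 give the independence test and some examples.

## 2 Functional dependence

This section is not used later. Its argument is the standard one from the theory of maximal correlation (cf [8], [4]), and we include it for completeness.

**Notations 2.1** *In this section the two systems may be infinite. Let $\mathbb P$ and $\mathbb Q$ be the closed spans of $\{P_i\}_{i\ge1}$ and $\{Q_j\}_{j\ge1}$ in $L^2(\mathcal Q)$. Let $\Pi:\mathbb Q\to\mathbb P$ and $\Pi^*:\mathbb P\to\mathbb Q$ be the orthogonal projections, and let $\rho=(\rho_{i,j})_{i,j\ge1}$. We identify an element of $\mathbb Q$ with its sequence of coordinates.*

**Theorem 2.1** (theorem 3.2 of [3]) *The eigenvalues of ${}^t\rho\rho$ lie in $[0,1]$, and they vanish if $X$ and $Y$ are independent. A nonzero $g'\in\mathbb Q$ is an eigenvector for the eigenvalue 1 exactly when $g'(Y)=g(X)$ a.s. for some $g\in\mathbb P$. In that case $g=\Pi g'\neq0$ and $g'=\Pi^*g$.*

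**Proof** The maps $\Pi$ and $\Pi^*$ are adjoint contractions, and $\langle P_i,\Pi Q_j\rangle=\rho_{i,j}$. Hence ${}^t\rho\rho$ is the matrix of $\Pi^*\Pi$. If $\Pi^*\Pi g'=\nu g'$ and $\|g'\|=1$, then

$$\nu=\|\Pi g'\|^2=1-\|g'-\Pi g'\|^2 .$$

So $0\le\nu\le1$, and $\nu=1$ forces $g'=\Pi g'\in\mathbb P$. Conversely, both projections fix every element of $\mathbb P\cap\mathbb Q$. Finally, independence gives $\rho=0$. ■

## 3 Estimation

We work in the setting of section 6 of [3].

**Hypotheses 3.1** *The measurable functions $\phi_0=1,\phi_1,\dots,\phi_h$ of $x$ are linearly independent in $L^2(\mu)$. Define successively*

$$\tilde P_i^n=\phi_i-\sum_{s<i}\mathbb E_n\{\phi_iP_s^n\}P_s^n,\qquad P_i^n=\frac{\tilde P_i^n}{\mathbb E_n\{(\tilde P_i^n)^2\}^{1/2}},\tag{1}$$

*with $P_i^n=0$ if the denominator is zero. The $P_i$ are given by the same formulas with $\mathbb E$ in place of $\mathbb E_n$. The $Q_j^n$ and $Q_j$ are obtained in the same way from functions $\gamma_0=1,\gamma_1,\dots,\gamma_k$ of $y$, linearly independent in $L^2(\mu')$.*

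We call the sample *regular* if no denominator is zero in either system. Let $\mathcal H$ be the vector space of functions of $(x,y)$ spanned by the $\phi_s$ and the $\gamma_t$. Every limit of functions below takes place in a fixed finite-dimensional space, and means convergence of the coordinates in a basis.

We need two routine facts.

**Lemma 3.1** *Almost surely, the sample is regular for all large $n$, and $P_i^n\to P_i$, $Q_j^n\to Q_j$, $\hat\rho^n_{i,j}\to\rho_{i,j}$.*

**Proof** Apply the strong law to the products of two elements of a basis of $\mathcal H$. By bilinearity, outside one null set, $\mathbb E_n\{f_ng_n\}\to\mathbb E\{fg\}$ whenever $f_n\to f$ and $g_n\to g$ in $\mathcal H$. We may therefore pass to the limit in (1), by induction on $i$. The limiting denominators are positive by linear independence. The same holds for $Q_j^n$, and then $\mathbb E_n\{P_i^nQ_j^n\}\to\rho_{i,j}$. ■

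**Lemma 3.2** *Let $f_n$ be random elements of a fixed finite-dimensional space of $\mathcal Q$-square-integrable functions. If $f_n\to f$ a.s., then $\sqrt n\,\Delta_n\{f_n-f\}\to0$ in probability.*

**Proof** Write $f_n-f=\sum_r\lambda_r^ne_r$ in a basis. In the finite sum $\sum_r\lambda^n_r\sqrt n\,\Delta_n\{e_r\}$, each $\lambda_r^n$ tends to 0 a.s., and each $\sqrt n\,\Delta_n\{e_r\}$ converges in law by the central limit theorem. Slutsky's lemma concludes. ■

The following identity is the main step. It is purely algebraic.

**Theorem 3.1** *Suppose that the sample is regular, and fix $0\le i\le h$, $0\le j\le k$. Put*

$$c=\mathbb E\{P_iP_i^n\},\qquad d=\mathbb E_n\{Q_jQ_j^n\},\qquad b^n_{i,j}=\sum_{t<j}\hat\rho^n_{i,t}Q_t^n,$$

$$F=P_i^nQ_j-P_i^n\,a_{i,j}-Q_j\,b^n_{i,j}.$$

*Then $c,d>0$, and $\hat\rho^n_{i,j}-\rho_{i,j}=\Delta_n\{C^n_{i,j}\}$, where*

$$C^n_{i,j}=F-\frac{c\,\rho_{i,j}}{1+c}\,P_iP_i^n-\frac{d\,\hat\rho^n_{i,j}}{1+d}\,Q_jQ_j^n .\tag{2}$$

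**Proof** Let $U=\mathrm{span}\{\phi_s:s<i\}$ and $V=\mathrm{span}\{\gamma_t:t<j\}$. By construction, $a_{i,j}\in U$, $b^n_{i,j}\in V$, and

- for $\mathbb E$: $\quad P_i\perp U,\quad Q_j\perp V,\quad Q_j-a_{i,j}\perp U$;
- for $\mathbb E_n$: $\quad P_i^n\perp U,\quad Q_j^n\perp V,\quad P_i^n-b^n_{i,j}\perp V$.

Modulo $U$, both $P_i$ and $P_i^n$ are positive multiples of $\phi_i$, hence of each other. The same is true of $Q_j$ and $Q_j^n$ modulo $V$. Taking scalar products identifies the factors:

$$P_i^n\in cP_i+U,\qquad Q_j\in dQ_j^n+V,\qquad c,d>0 .$$

These relations and the orthogonalities above give

$$\begin{aligned}
\mathbb E\{F\}&=\mathbb E\{P_i^n(Q_j-a_{i,j})\}=c\,\mathbb E\{P_i(Q_j-a_{i,j})\}=c\,\rho_{i,j},\\
\mathbb E_n\{F\}&=\mathbb E_n\{Q_j(P_i^n-b^n_{i,j})\}=d\,\mathbb E_n\{Q_j^n(P_i^n-b^n_{i,j})\}=d\,\hat\rho^n_{i,j},
\end{aligned}$$

and also

$$1=\mathbb E_n\{(P_i^n)^2\}=c\,\mathbb E_n\{P_iP_i^n\},\qquad 1=\mathbb E\{Q_j^2\}=d\,\mathbb E\{Q_jQ_j^n\}.$$

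Thus $\Delta_n\{P_iP_i^n\}=1/c-c$ and $\Delta_n\{Q_jQ_j^n\}=d-1/d$. Therefore

$$\Delta_n\{C^n_{i,j}\}=(d\,\hat\rho^n_{i,j}-c\,\rho_{i,j})-(1-c)\rho_{i,j}-(d-1)\hat\rho^n_{i,j}=\hat\rho^n_{i,j}-\rho_{i,j}.\quad■$$

We can now read off the limit law.

**Theorem 3.2** (theorem 6.6 of [3]) *Assume hypotheses 3.1, and let $\mathbb E\{P_i^4\}$ and $\mathbb E\{Q_j^4\}$ be finite for all $i\le h$, $j\le k$. Then the array*

$$\big(\sqrt n\,(\hat\rho^n_{i,j}-\rho_{i,j})\big)_{0\le i\le h,\ 0\le j\le k}$$

*converges in law to a centred normal array with covariances $\mathbb E\{C_{i,j}C_{i',j'}\}$.*

**Proof** Set $C^n_{i,j}=C_{i,j}$ when the sample is not regular, an event whose probability tends to 0. By lemma 3.1, almost surely $c\to1$, $1/d=\mathbb E\{Q_jQ_j^n\}\to1$ and $b^n_{i,j}\to b_{i,j}$. Hence (2) gives $C^n_{i,j}\to C_{i,j}$ a.s.

This convergence takes place in the span of the products of two elements of $\mathcal H$. That space is finite-dimensional, and its elements are square integrable by the fourth moment assumption. By theorem 3.1 and lemma 3.2,

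$$\sqrt n\,(\hat\rho^n_{i,j}-\rho_{i,j})=\sqrt n\,\Delta_n\{C_{i,j}\}+o_p(1).$$

Moreover $\mathbb E\{C_{i,j}\}=\rho_{i,j}-0-0-\rho_{i,j}=0$. The central limit theorem for the vector $(C_{i,j})_{i,j}$ and Slutsky's lemma finish the proof. ■

The limit may be degenerate. In particular, we have not excluded relations $g(X)=g'(Y)$.

Let us compare this proof with the two approaches mentioned in the introduction.

The proof in [3] uses consistency and the central limit theorem, as ours does. Between them it needs the expansion of all the coefficients of the empirical orthonormal functions (theorem 6.5 there, stated without proof). It then multiplies two such expansions and bounds the cross terms. Theorem 3.1 replaces the expansion, its proof and the multiplication.

The shortest form of the delta method that we know starts from $\hat\rho^n=L^{-1}R\;{}^tM^{-1}$. Here $R=(\mathbb E_n\{P_iQ_j\})$, and $L,M$ are the Cholesky factors of the empirical Gram matrices of $\{P_i\}$ and $\{Q_j\}$. One must show that the factorization is differentiable and solve for its derivative (cf [7], section 3). One then differentiates the inverses and the product, applies the delta method, and converts the triangular matrices back into projections.

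None of these steps occurs above. We use only the orthogonality and the continuity of the Gram-Schmidt process, and we never need a rate of convergence for $P_i^n$ or $Q_j^n$. The saving comes from the mixed product $P_i^nQ_j$. Once its lower order parts are removed, its true mean is a multiple of $\rho_{i,j}$ and its empirical mean is a multiple of $\hat\rho^n_{i,j}$.

## 4 Hilbertian independence test

Under independence the identity takes a still shorter form. It shows that the test based on $\hat\rho^n$ in theorem 7.1 of [3] does not need the fourth moments assumed there.

**Theorem 4.1** *Assume only hypotheses 3.1, and put $T_n=n\sum_{i=1}^h\sum_{j=1}^k(\hat\rho^n_{i,j})^2$. If $X$ and $Y$ are independent, then $T_n$ converges in law to $\chi^2_{hk}$. If $\rho_{i,j}\ne0$ for some $1\le i\le h$, $1\le j\le k$, then $T_n\to\infty$ a.s.*

**Proof** The second assertion follows from lemma 3.1. For the first, take $i,j\ge1$ and put $f_n=P_i^n\,(Q_j^n-\mathbb E\{Q_j^n\})$. Independence gives $\mathbb E\{f_n\}=0$, and $\mathbb E_n\{P_i^n\}=0$ gives $\mathbb E_n\{f_n\}=\hat\rho^n_{i,j}$. So $\hat\rho^n_{i,j}=\Delta_n\{f_n\}$.

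Almost surely, $f_n\to P_iQ_j$ in the span of the $\phi_s\gamma_t$, and these products are square integrable by independence. Lemma 3.2 gives $\sqrt n\,\hat\rho^n_{i,j}=\sqrt n\,\Delta_n\{P_iQ_j\}+o_p(1)$. The $hk$ functions $P_iQ_j$ are centred and orthonormal, so the joint limit is standard normal. ■

## 5 Examples

### 5.1 The linear correlation coefficient

Let $X$ and $Y$ be real and standardized, with correlation $r$, and take $\phi_1=x$, $\gamma_1=y$. Then $a_{1,1}=b_{1,1}=0$ and

$$C_{1,1}=xy-\frac r2(x^2+y^2).$$

This is the known influence function of the correlation coefficient (cf [5]).

Here theorem 3.1 can be checked by hand. Let $m,m'$ be the empirical means, $\sigma,\tau$ the empirical standard deviations and $\hat r$ the empirical correlation. Then $c=1/\sigma$, $d=\tau$, and

$$C^n_{1,1}=\frac{(x-m)y}{\sigma}-\frac{r\,x(x-m)}{\sigma(1+\sigma)}-\frac{\hat r\,y(y-m')}{1+\tau}.$$

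Applying $\Delta_n$ term by term gives

$$\Big(\tau\hat r-\frac r\sigma\Big)-r\,\frac{\sigma-1}{\sigma}-\hat r(\tau-1)=\hat r-r .$$

### 5.2 Hermite correlation coefficients

Let $(X,Y)$ be a normal vector with standard marginals and correlation $r$, and take $\phi_i=x^i$, $\gamma_j=y^j$. Since $Y-rX$ is centred and independent of $X$, we have $\rho_{s,1}=0$ for $s\ne1$. For $i\ge2$, it follows that

$$C_{i,1}=P_i(x)\,(y-rx).$$

So the variables $\sqrt n\,\hat\rho^n_{i,1}$, $2\le i\le h$, are asymptotically independent with law $N(0,1-r^2)$.

Finally, take $Y=X$ and $h=k=2$. Then $\hat\rho^n_{1,1}=1$ a.s. for $n\ge2$, so the asymptotic variance is 0. Notations 1.2 give $C_{1,1}(X,Y)=0$, as they should. The ranges $s<h$, $t<k$ would give $C_{1,1}(X,Y)=-2X^2$, whose second moment is 12. The correction of the indices is therefore necessary.

## References

[1] BLACHER R. (1989) Loi asymptotique des estimateurs des moindres carrés en régression linéaire. C. R. Acad. Sci. Paris 309, série I, 629-632. (As quoted in [3].)

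[2] BLACHER R. (1993) Higher order correlation coefficients. Statistics 25, 1-15.

[3] BLACHER R. Higher Order Correlation Coefficients. Report, Laboratory LJK, Université Joseph Fourier, Grenoble.

[4] CSÁKI P., FISCHER J. (1963) On the general notion of maximal correlation. Magyar Tud. Akad. Mat. Kutató Int. Közl. 8, 27-51.

[5] DEVLIN S.J., GNANADESIKAN R., KETTENRING J.R. (1975) Robust estimation and outlier detection with correlation coefficients. Biometrika 62, 531-545.

[6] HOLZMANN H., KLAR B. (2024) Lancaster correlation: a new dependence measure linked to maximum correlation. Scandinavian Journal of Statistics, doi:10.1111/sjos.12733; arXiv:2303.17872.

[7] MURRAY I. (2016) Differentiation of the Cholesky decomposition. arXiv:1602.07527.

[8] RÉNYI A. (1959) On measures of dependence. Acta Math. Acad. Sci. Hungar. 10, 441-451.

[9] SERFLING R.J. (1980) Approximation Theorems of Mathematical Statistics. Wiley, New York.

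[10] SZEGŐ G. (1975) Orthogonal Polynomials, fourth edition. American Mathematical Society, Providence.
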